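# Optimal Subsample Size for Upper Expectation Regression with Unknown Group Variances

Claude

*Autonomous unpublished manuscript*

**Abstract:** In $k$-sample upper expectation regression, the groups share a slope vector of dimension $p$, and each group has its own unknown error mean and variance. For Gaussian covariates and errors, we ask how many rows must be retained to estimate the slope with squared error at most $\varepsilon\le1$ times the smallest group variance. Our lower bounds cover all estimators and all multi-stage Poisson schemes in which the inclusion probability of a row depends on that row, including its response, and on the rows retained earlier. Suppose that $\varepsilon$ is fixed, $p\ge8$, $2\le k\le p$, the groups are large enough and the variances are unrestricted. Then the optimal size is $(1+o(1))p\ln k$ as $k\to\infty$, and it has order $pT(k^{1/T}-1)$ if only $T$ stages are allowed. In particular, a pilot followed by a main subsample needs order $p\sqrt k$ rows, however its probabilities are chosen. For schemes that choose rows without looking at them, and variance ratio at most $R$, the optimal size has order
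$$p/\varepsilon+\min\{k,Rp/\varepsilon\}+p\min\{\ln k,\ \ln R/\ln(2p)\}$$
for all $p\ge1$ and $k\ge2$.

**Keywords:** upper expectation; Poisson subsampling; distribution heterogeneity; lower bound; multi-stage design

**MSC:** 62J05; 62D05; 62L05

## 1. Introduction

Large datasets are often assembled from sources of unequal quality. Ref. [1] described this situation by the $k$-sample upper expectation model, in which the regression coefficients are common and the error distribution changes between groups. Subsequently, ref. [2] gave each group its own error mean and combined the mini-max estimator with the optimal subsampling approach of [3,4]. The resulting method draws a uniform pilot and then an A- or L-optimal Poisson subsample of expected size $r$ from every group.

The asymptotic covariance in [2] is that of the noisiest group. It corresponds to a squared error of order $p\bar\sigma^2/r$ from $kr$ rows, where $\bar\sigma^2$ is the largest variance. If the variances were known, $r$ rows in total would give order $p\underline\sigma^2/r$, where $\underline\sigma^2$ is the smallest one. Ref. [2] names large $k$ as a remaining difficulty. We ask how much of this gap can be closed when the variances are unknown.

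Related questions arise in active regression. Ref. [5] showed that $O(p/\varepsilon)$ labels give error $\varepsilon$ relative to the average noise level. Ref. [6] treated variances that are a parametric function of the covariates, and ref. [7] treated unknown variances at design points that can be measured repeatedly. For a quadratic variance model, ref. [8] obtained nearly optimal identification with an additive cost of order $R^2p^2$, up to a logarithm, where $R$ is the variance ratio. Its authors asked for lower bounds that reflect unknown variances. More recently, ref. [9] competed with the least noisy source in a bandit problem by repeating one arm at every source, and ref. [10] studied a fixed sample in which each row has its own variance.

In our problem a design point is never repeated, so the variance of a group is hidden behind the error in the slope. Fitting every group reveals the variances, but takes more than $kp$ rows. We know of no earlier lower bound showing that the cost of finding a good group must grow with $p$. A term $p\ln k$ also appears in collaborative PAC learning [11,12], where the task is to fit $k$ different covariate distributions at once.

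The main contribution of this paper is a set of lower bounds for the Gaussian model. They hold for multi-stage Poisson schemes whose probabilities depend on the row itself and on earlier retained rows, and they count only the rows that are retained. For $p\ge8$ and unrestricted variances, at least $(1-o(1))(p-4)\ln k$ rows are needed as $k\to\infty$, and order $pT(k^{1/T}-1)$ rows are needed with $T$ stages.

Another contribution is to attain these bounds for fixed accuracy and $k\le p$, including the leading constant of the first. The schemes that do so never look at a row before retaining it. For this smaller class we also find the optimal order in all four parameters $p,k,\varepsilon,R$.

Some ingredients come from elsewhere. The principle that a random projection of a spread-out posterior is smooth underlies the memory lower bounds of [13]. Scanning candidates against a current leader, with tests of increasing length, is used in [14,15], and moving thresholds are used in [16].

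Section 2 states the model. Section 3 defines the schemes and gives the lower bounds, and Section 4 gives the matching strategies. Section 5 concludes. The proofs are in Appendix A.

## 2. Upper Expectation Regression Model

### 2.1. Preliminaries

There are $k\ge2$ groups of $n$ rows $z_{ij}=(x_{ij},y_{ij})$, with
$$y_{ij}=\beta'x_{ij}+\mu_i+\sigma_i\xi_{ij},\qquad x_{ij}\sim N(0,I_p),\quad \xi_{ij}\sim N(0,1). \tag{1}$$
All $x_{ij}$ and $\xi_{ij}$ are independent, as in the experiments of [2]. The parameters $\beta$, $\mu_i$ and $\sigma_i>0$ are unknown. Write $v_i=\sigma_i^2$, $\underline\sigma=\min_i\sigma_i$ and $\bar\sigma=\max_i\sigma_i$. For $1\le R\le\infty$, let $\Theta_R$ be the set of parameters with $\bar\sigma^2\le R\underline\sigma^2$.

The letters $c,C$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$. Their values may change between occurrences.

### 2.2. Accuracy Criterion

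Under (1), the upper expectation loss of [2] is
$$\max_{1\le i\le k}E_i\,(y-b'x-\mu_i)^2=\bar\sigma^2+\|b-\beta\|^2 .$$
The excess loss is therefore the squared estimation error. For $0<\varepsilon\le1$, we require
$$\|\hat\beta-\beta\|^2\le\varepsilon\,\underline\sigma^2. \tag{2}$$
If the least noisy group were known, least squares on $Cp/\varepsilon$ of its rows would achieve (2) with probability at least $3/4$.

## 3. General Poisson Subsampling

### 3.1. Multi-Stage Poisson Schemes

A *$T$-stage Poisson scheme* works as follows. At stage $t$, it chooses functions $\pi_{t,ij}:\mathbb R^{p+1}\to[0,1]$. The choice may depend on an independent random seed and on the rows retained earlier, together with their indices and stages. Each row not yet retained is then retained with probability $\pi_{t,ij}(z_{ij})$, using independent coins. After stage $T$, the scheme returns an arbitrary function $\hat\beta$ of the seed and the retained information. All maps are jointly measurable. A scheme is *blind* if every $\pi_{t,ij}$ is a constant function.

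The two-stage schemes include uniform, A-optimal and L-optimal sampling and their mixtures, provided that the intercepts, covariance matrices and normalizing constants are estimated from the pilot. Ref. [2] computes these quantities from whole groups, which our definition does not allow. Some such restriction is unavoidable, because a fit to a whole group already reveals its variance. The lower bounds remain true if all $\mu_i$ are known.

The worst-case success probability of a scheme with budget $N$ is
$$\mathsf S_R(\varepsilon,N)=\inf_{\Theta_R}P\big(\text{(2) holds and at most }N\text{ rows are retained in total}\big).$$

### 3.2. Lower Bounds

The next three theorems hold for all finite $n$ and $T$, every $T$-stage Poisson scheme and every $\varepsilon\in(0,1]$. Put $B_0=\max\{100,kn,p,T\}$.

**Theorem 1.** *Let $p\ge5$ and $0<\alpha<1$. If $N\le\alpha(p-4)\ln k$, then*
$$\mathsf S_\infty(\varepsilon,N)\le k^{-(1-\alpha+\alpha\ln\alpha)} .$$

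The exponent $1-\alpha+\alpha\ln\alpha$ is positive, so the success probability tends to zero as $k\to\infty$. The following version allows a bounded variance ratio.

**Theorem 2.** *Let $p\ge8$. If $\mathsf S_R(\varepsilon,N)\ge3/4$, then*
$$N\ge c\,p\min\{\ln k,\ \ln R/\ln B_0\}.$$

With few stages, the cost becomes polynomial in $k$.

**Theorem 3.** *Let $p\ge8$.*

*(i) If $\mathsf S_\infty(\varepsilon,N)\ge3/4$, then $N\ge c\,pT(k^{1/T}-1)$.*

*(ii) If $R\ge B_0^{680T}$ and $\mathsf S_R(\varepsilon,N)\ge3/4$, then $N\ge c\,pk^{1/T}/T$.*

Thus the two-stage bound $cp\sqrt k$ needs only a variance ratio that is polynomial in the size of the data. We have not optimized the exponent.

The proofs use a random hierarchy of variances. Until almost $p$ rows have been retained from the better groups, the uncertainty in $\beta$ hides the differences among them. A predictable share of those rows therefore comes from groups that later prove too noisy. The main difficulty is that discarded rows also carry information, since the probabilities may depend on the responses in an arbitrary way. Lemma A1 shows that this information does not reveal the hidden variances.

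## 4. Optimal Subsampling Strategies

All schemes in this section are blind. We assume that $n$ is at least the stated budget, and a scheme stops if it is about to exceed that budget.

The rows of each group are read in order and converted into the Helmert contrasts
$$\sqrt{\tfrac{j}{j+1}}\Big(z_{i,j+1}-\frac1j\sum_{l\le j}z_{il}\Big),\qquad j=1,2,\dots$$
These are independent and follow (1) with $\mu_i=0$. Removing the intercepts thus costs one row per group used.

### 4.1. Sequential Method

Fix $\eta\in(0,1/2)$. With $C$ sufficiently large, put
$$\nu=\lceil\eta p+C\eta^{-2}\ln(k/\eta)\rceil,\quad J=\lceil\log_2k\rceil,\quad m_j=\lceil C\eta^{-3}j^5\rceil,\quad t_j=0.7-0.3/j .$$

To *fit* group $g$, compute the least squares estimate $b$ from $p+\nu$ fresh contrasts, and let $\hat v$ be the residual sum of squares divided by $\nu$. Let $\hat\Lambda$ be the mean squared residual of $b$ on $\nu$ further contrasts, minus $\hat v$. It estimates $\Lambda=\|b-\beta\|^2$.

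To *screen* group $i$ against this fit, perform tests $j=1,\dots,J$, stopping at the first failure. Test $j$ is passed if the mean squared residual of $b$ on $m_j$ fresh contrasts of group $i$ is at most $\hat\Lambda+t_j\hat v$. The group passes the screen if it passes all $J$ tests.

---

**Algorithm 1** The sequential subsampling method.

**Require:** $\varepsilon$ and $\eta$. **Ensure:** the estimate $\hat\beta$.

1. Put the groups in uniformly random order. Make the first group the leader and fit it.
2. Screen each later group against the current fit. If it passes, make it the leader and fit it.
3. Return the least squares estimate from $p+1+\lceil4p/(\eta\varepsilon)\rceil$ fresh contrasts of the last leader.

---

**Theorem 4.** *For every $p\ge1$, Algorithm 1 satisfies $\mathsf S_\infty(\varepsilon,N)\ge1-6\eta$ with*
$$N=(1+4\eta)\,p\ln k+C_\eta(k+p/\varepsilon).$$

If the variance ratio is bounded, many changes of leader can be skipped.

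**Theorem 5.** *For every $p\ge1$ and $R\ge1$, there is a blind scheme, depending on $R$, with $\mathsf S_R(\varepsilon,N)\ge3/4$ for*
$$N=C\big(p/\varepsilon+k+p\min\{\ln k,\ \ln R/\ln(2p)\}\big).$$

### 4.2. Implementation in a Fixed Number of Stages

In every group, reserve a test block of $\lceil C\ln k\rceil$ contrasts, followed by a training block of $\lceil C(p+\ln k)/\varepsilon\rceil$ contrasts. Let $b_g$ be the least squares estimate from the training block of group $g$. Let $Q_i(g)$ be its mean squared residual on the test block of group $i$.

---

**Algorithm 2** The $T$-stage subsampling method.

**Require:** $\varepsilon$ and $T$. **Ensure:** the estimate $\hat\beta$.

1. Set $T'=\min\{T,\lceil\ln k\rceil\}$, $r=\lceil(8k)^{1/T'}\rceil$ and $\mathcal C_0=\{1,\dots,k\}$. All test blocks are retained as part of stage 1.
2. At stage $t$, retain the training blocks of a uniformly random subset of $\mathcal C_{t-1}$ of size $\min\{r,|\mathcal C_{t-1}|\}$. Let $g_t$ minimize $Q_g(g)$ over this subset.
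3. Set $\mathcal C_t=\{i\in\mathcal C_{t-1}:Q_i(g_t)\le Q_{g_t}(g_t)/2\}$.
4. If $\mathcal C_t$ is empty or $t=T'$, return $b_{g_t}$. Otherwise, go to the next stage.

---

**Theorem 6.** *For all $p,T\ge1$, Algorithm 2 satisfies $\mathsf S_\infty(\varepsilon,N)\ge3/4$ with*
$$N=C\varepsilon^{-1}\big(pT(k^{1/T}-1)+k\ln k\big).$$

### 4.3. Optimal Subsample Size

Since $T(k^{1/T}-1)\ge\ln k$, Theorems 1, 3, 4 and 6 give the following result.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$. Let $p\ge8$ and $2\le k\le p$, and let $n$ be at least the budgets above. Consider the least $N$ for which some Poisson scheme has $\mathsf S_\infty(\varepsilon,N)\ge3/4$.*

*(i) With no limit on the number of stages, it is $(1+o(1))p\ln k$ as $k\to\infty$.*

*(ii) With $T$ stages, it has order $pT(k^{1/T}-1)$, with constants depending only on $\varepsilon$.*

In this range, one, two and three stages need order $pk$, $pk^{1/2}$ and $pk^{1/3}$ rows. Optimizing the inclusion probabilities can gain only a constant factor, while one more stage gains a power of $k$.

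For blind schemes, the dependence on every parameter can be determined.

**Theorem 7.** *Let $N^*$ be the least $N$ such that, for some $n$ and $T$, a blind scheme has $\mathsf S_R(\varepsilon,N)\ge3/4$. For all $p\ge1$, $k\ge2$, $0<\varepsilon\le1$ and $1\le R\le\infty$, up to absolute constant factors,*
$$N^*\asymp\frac p\varepsilon+\min\Big\{k,\frac{Rp}\varepsilon\Big\}+p\min\Big\{\ln k,\frac{\ln R}{\ln(2p)}\Big\}.$$

The last term is $O(p)$ when $R$ is polynomial in $p$. It reaches order $p\ln k$ when $\ln R$ has order $\ln k\cdot\ln(2p)$.

## 5. Conclusions

We determined how far subsampling for the Gaussian upper expectation model can be improved when the target is the accuracy of the least noisy group. For fixed accuracy, unrestricted variances and $k\le p$ with $p\ge8$, not knowing the variances costs a factor of order $\ln k$. With the usual two stages, it costs a factor of order $\sqrt k$.

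Several questions remain. For response-dependent schemes, we have not determined the dependence on $\varepsilon$, or the optimal size when $k$ is much larger than $p$. The lower bounds do not cover probabilities computed from statistics of whole groups. Finally, the proofs use the Gaussian assumptions in (1).

## Appendix A

We use the following standard facts [17,18]. For $0<u<1$ and $w>0$,
$$P(|\chi^2_m/m-1|\ge u)\le2e^{-mu^2/8},\qquad P(\chi^2_m>w)\le2^{m/2}e^{-w/4}. \tag{A1}$$
Least squares on $p+\nu$ contrasts with error variance $v$ satisfies
$$\|b-\beta\|^2\sim v\,\chi^2_p/\chi^2_{\nu+1},\qquad \mathrm{RSS}\sim v\,\chi^2_\nu, \tag{A2}$$
where the numerator and denominator are independent. In particular, $E\|b-\beta\|^2=vp/(\nu-1)$ for $\nu\ge2$. For fixed $b$, the mean squared residual on $m$ fresh contrasts of group $i$ has law $(v_i+\|b-\beta\|^2)\chi^2_m/m$.

A standard normal vector in $\mathbb R^r$ lies in a given ball of radius $\zeta$ with probability at most $\zeta^r$. Consequently, an $m\times r$ standard normal matrix $X$ with $m\le r$ satisfies
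$$P\big(\lambda_{\min}(XX')\le\zeta^2\big)\le m(\zeta\sqrt m)^{r-m+1}. \tag{A3}$$
Indeed, on this event some row is within $\zeta\sqrt m$ of the span of the others.

We first prove three lemmas.

**Lemma A1.** *Let $1\le q\le p-4$, $d=p-q$, $B\ge\max\{100,M,p,T\}$ and $\gamma=B^{-160p/d}$. Consider $M$ rows $z_a=(x_a,\beta'x_a+s_a\xi_a)$, where $\beta$, the $x_a$ and the $\xi_a$ are independent and standard normal, and the $s_a\in[0,\gamma]$ are fixed. Run a $T$-stage Poisson scheme with a fixed seed.*

*Let $\theta$ be the first stage by whose end more than $q$ rows are retained, or $T$ if there is none. Let the record $H$ consist of $\theta$, the rows retained before stage $\theta$ with their indices and stages, and the indices of the rows retained at stage $\theta$.*

*(i) The law of $H$ is within total variation distance $B^{-3}$ of its law when all $s_a=0$.*

*(ii) The probability that at most $q$ rows are retained in total and $\|\hat\beta-\beta\|\le\gamma$ is at most $B^{-3}$.*

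**Proof.** Put $\zeta=\gamma^{1/4}=B^{-40p/d}$ and $\delta=B^{-6}$.

*Step 1: Decomposition into patterns.* A pattern $\omega$ specifies a value $t$ of $\theta$, the set $U$ of rows retained before stage $t$, and their stages. Since $|U|\le q$, there are at most $T(MT+1)^q\le B^{3p}$ patterns. The pattern and the values $z_U$ determine all inclusion functions through stage $t$.

Let $f(z_U)\in[0,1]$ be the probability that the coins of the rows in $U$ produce the specified stages. For $a\notin U$, define
$$h_{a,1}=\pi_{t,a}\prod_{t'<t}(1-\pi_{t',a}),\qquad h_{a,0}=\prod_{t'\le t}(1-\pi_{t',a}),$$
$$\psi_{a,o}(b,s)=E_{x,\xi}\,h_{a,o}(x,b'x+s\xi),\qquad o\in\{0,1\}.$$
These functions depend on $\omega$ and $z_U$, and $\psi_{a,0}+\psi_{a,1}\le1$. The rows are independent given $\beta$. Hence, for any function $F$ of the record with values in $[0,1]$,
$$E_sF=\sum_\omega E_s\Big[\sum_{\mathbf o}F_{\omega,\mathbf o}(z_U)f(z_U)\prod_{a\notin U}\psi_{a,o_a}(\beta,s_a)\Big].$$
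Here $\mathbf o$ ranges over the retention indicators at stage $t$ that are consistent with $\theta=t$.

*Step 2: Moving the retained noise into the slope.* Fix $\omega$, and let $X_U$ be the matrix of covariates in $U$. Put
$$w=X_U'(X_UX_U')^{-1}(s_a\xi_a)_{a\in U},$$
with $w=0$ if $U$ is empty. Then $y_U=X_Ub$ for $b=\beta+w$. After this change of variable, the term of $\omega$ equals
$$E\Big[e^{w'b-\|w\|^2/2}\sum_{\mathbf o}F_{\omega,\mathbf o}(z_U)f(z_U)\prod_{a\notin U}\psi_{a,o_a}(b-w,s_a)\Big]. \tag{A4}$$
Now $b$, $X_U$ and $\xi_U$ are independent and standard normal, and $z_U=(X_U,X_Ub)$. The corresponding noiseless term is (A4) with $w$ and all $s_a$ replaced by zero.

Let $\mathcal E_\omega$ be the event that the exponential factor in (A4) is at least $1-\delta$ and
$$|\psi_{a,o}(b-w,s_a)-\psi_{a,o}(b,0)|\le\delta^2\quad\text{for all }a\notin U,\ o\in\{0,1\}.$$

*Step 3: $P(\mathcal E_\omega^c)\le B^{-3p-4}$.* By (A1) and (A3), outside an event of probability at most $2e^{-B^2/5}+B(\zeta B)^d$, we have
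$$\|b\|\le B,\qquad\|\xi_U\|\le B,\qquad X_UX_U'\succeq\zeta^2I.$$
Then $\|w\|\le B\zeta^3$. It follows that $\|w\|+\gamma\le\zeta^2$ and that the exponential factor is at least $1-\delta$.

Next condition on $(X_U,\xi_U,X_Ub)$, and suppose that $\|w\|+\gamma\le\zeta^2$. The function $h=h_{a,o}$ is now fixed. The projection of $b$ on $\ker X_U$ is still standard normal, in dimension at least $d$. The difference to be bounded is
$$D=E_{x,\xi}\big[h(x,b'x+u)-h(x,b'x)\big],\qquad u=s_a\xi-w'x,\qquad E|u|\le\zeta^2.$$
Take the even integer $m=2\lfloor d/4\rfloor\in[d/4,d/2]$. With independent copies $(x_j,u_j)$ of $(x,u)$,
$$E D^m=E\prod_{j=1}^m\big[h(x_j,b'x_j+u_j)-h(x_j,b'x_j)\big].$$

Given these copies, the vector $(b'x_j)_{j\le m}$ is normal. Its covariance $\Gamma$ is the Gram matrix of the projections of the $x_j$ on $\ker X_U$. If $\Gamma\succeq\zeta^2I$, split off an independent $N(0,\zeta^2I_m)$ summand and integrate over it first. The product then factorizes. Its $j$th factor is bounded in absolute value by the total variation distance between $N(0,\zeta^2)$ and $N(u_j,\zeta^2)$, which is at most $|u_j|/\zeta$. Otherwise, bound the product by one. By (A3),
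$$ED^m\le\zeta^m+m(\zeta\sqrt m)^m\le B(\zeta B)^m.$$
Markov's inequality gives $P(|D|>\delta^2)\le B(\zeta B^{13})^m$. There are at most $2B$ pairs $(a,o)$, and $\zeta B^{13}\le B^{-27p/d}$. Therefore
$$P(\mathcal E_\omega^c)\le2e^{-B^2/5}+3B^{2-27p/4}\le B^{-3p-4},$$
where we used $5\le p\le B$ and $B\ge100$.

*Step 4: Removing small factors.* In the noiseless decomposition, the terms in which some $\psi_{a,o_a}(b,0)<\delta$ contribute at most $2MT\delta$ in total. To see this, fix $a$, $o$ and $t$, and run the scheme for $t-1$ stages without ever retaining row $a$. This run defines a number $\psi_{a,o}$ that depends only on $\beta$, the other rows and their coins. Given these variables, $\psi_{a,o}$ is exactly the probability that, in the true run, row $a$ is not retained before stage $t$ and has indicator $o$ at stage $t$. On that event, the two runs agree before stage $t$. So the probability that the event occurs together with $\psi_{a,o}<\delta$ is at most $\delta$. Now sum over $a$, $o$ and $t$.

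On $\mathcal E_\omega$, each remaining term of (A4) is at least $(1-\delta)^{M+1}$ times its noiseless counterpart. For each pattern, the noiseless integrand is at most one. Thus
$$E_sF\ge E_0F-(M+1)\delta-2MT\delta-\sum_\omega P(\mathcal E^c_\omega)\ge E_0F-B^{-3}.$$
Since $F$ is arbitrary, this proves (i).

For (ii), there are at most $B^{3p}$ choices of the final retained set $U$ and its stages. For each choice, $\hat\beta$ is a fixed function of $z_U$. For fixed $U$, given $z_U$, the projection of $\beta$ on $\ker X_U$ is standard normal in dimension at least $d$. The probability is therefore at most $B^{3p}\gamma^d\le B^{-3}$. $\square$

We now define the prior used in Theorems 1–3. Fix $1\le q\le p-4$, $B\ge B_0$ and integers $k=k_1>\dots>k_L\ge1$. Put $k_{L+1}=0$ and $\rho=B^{-170p/(p-q)}$. Draw a uniformly random chain $G$ of the form
$$\{1,\dots,k\}=G_1\supset\dots\supset G_L\supset G_{L+1}=\emptyset,\qquad|G_\ell|=k_\ell.$$
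Independently draw $\beta\sim N(0,I_p)$. Set $\mu_i=0$, and set $\sigma_i=\rho^\ell$ for $i\in G_\ell\setminus G_{\ell+1}$. The variance ratio is $\rho^{-2(L-1)}$.

Let $\theta_\ell$ be the first stage by whose end more than $q$ rows from $G_\ell$ are retained, or $T$ if there is none. Then $\theta_1\le\dots\le\theta_L$. Let $H_\ell$ consist of $\theta_\ell$ and the indices and stages of all rows, from any group, retained through stage $\theta_\ell$.

**Lemma A2.** *Put $\Delta=3B^{-3}$.*

*(i) Let $G^*$ agree with $G$ through level $\ell$ and continue with a fresh uniformly random chain. For every $F$ with values in $[0,1]$,*
$$|EF(H_\ell,G)-EF(H_\ell,G^*)|\le\Delta.$$

*(ii) Let $\mathcal A$ be the event that more than $q$ rows from $G_L$, and at most $N$ rows in total, are retained. If $R\ge\rho^{-2(L-1)}$, then $\mathsf S_R(\varepsilon,N)\le P(\mathcal A)+\Delta$.*

**Proof.** Condition on $G$, the seed, and all rows and coins of the groups outside $G_\ell$. The conditional law of $\beta$ is normal, with precision matrix
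$$I+\sum_{i\notin G_\ell}\sum_j\sigma_i^{-2}x_{ij}x_{ij}'\preceq\rho^{-2(\ell-1)}\Big(1+\sum_{i\notin G_\ell}\sum_j\|x_{ij}\|^2\Big)I.$$
By Markov's inequality, the bracket is at most $B^6$ except with probability $2B^{-4}$. When this holds, we may write $\beta=\beta_0+\tau\beta_1$, where $\tau=\rho^{\ell-1}B^{-3}$ and $\beta_1$ is standard normal and independent of $\beta_0$.

Condition also on $\beta_0$, and replace each response in $G_\ell$ by $(y-\beta_0'x)/\tau$. These rows have slope $\beta_1$ and noise levels at most $\rho B^3\le\gamma$. The scheme induces a Poisson scheme on them, because its behavior on the other rows is determined by the conditioning and by the earlier retained rows of $G_\ell$. For the same reason, $H_\ell$ is a function of the conditioning variables and the record in Lemma A1.

Neither the induced scheme nor the joint law of the outside data and $\beta_0$ depends on the chain beyond level $\ell$. By Lemma A1(i), the law of $H_\ell$ given $G$ is thus within $B^{-3}+2B^{-4}$ of a law that depends only on $G_1,\dots,G_\ell$. Under that law, the two expectations in (i) are equal. This proves (i).

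For (ii), take $\ell=L$. Since $\underline\sigma/\tau\le\gamma$, Lemma A1(ii) shows that the probability of achieving (2) with at most $q$ rows from $G_L$ is at most $\Delta$. The infimum over $\Theta_R$ is at most the prior average. $\square$

For the upper bounds, call a fit of group $g$ *accurate* if
$$\Lambda\le8v_g/\eta,\qquad|\hat v-v_g|\le v_g/100,\qquad|\hat\Lambda-\Lambda|\le v_g/50 .$$

**Lemma A3.** *A fit is accurate with probability at least $1-\eta/k$. Given an accurate fit of $g$, let $\varphi(v_i)$ be the probability that group $i$ passes the screen.*

*(i) The function $\varphi$ is nonincreasing. It is at least $1-\eta$ for $v_i\le v_g/4$, and at most $\eta/k$ for $v_i\ge0.9v_g$.*

*(ii) The screen uses at most $C_\eta(1+J^6\varphi(v_i))$ contrasts in expectation.*

**Proof.** We have $p\le\nu/\eta$. By (A1), except with probability $7e^{-c\eta^2\nu}\le\eta/k$, all of the following hold:

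- the numerator and denominator in (A2) satisfy $\chi^2_p\le4\nu/\eta$ and $\chi^2_{\nu+1}\ge\nu/2$;
- $|\hat v/v_g-1|\le1/100$;
- $\hat\Lambda+\hat v$ is within a factor $1\pm\eta/900$ of $\Lambda+v_g$.

These imply accuracy.

Put $D=(v_i+\Lambda-\hat\Lambda)/\hat v$. Test $j$ compares $(v_i+\Lambda)\chi^2_{m_j}/m_j$ with a threshold in $(0,9v_g/\eta]$. This shows that $\varphi$ is nonincreasing. The mean of the statistic minus the threshold is $(D-t_j)\hat v$. If $|D-t_j|\ge0.1/j^2$, the statistic can fall on the opposite side of the threshold from its mean only if $|\chi^2_{m_j}/m_j-1|\ge c\eta/j^2$. By (A1), this has probability at most $\eta2^{-j}$.

If $v_i\le v_g/4$, then $D<0.3$, and the total failure probability is at most $\eta$. If $v_i\ge0.9v_g$, then $D>0.8$, and test $J$ alone is passed with probability at most $\eta/k$. This proves (i).

The intervals $(t_j-0.1/j^2,\ t_j+0.1/j^2)$ are disjoint and increase with $j$. Hence there is $j_*\le J$ such that each test $j<j_*$ is passed with probability at most $1/2$, and each test $j>j_*$ is failed with probability at most $\eta2^{-j}$. The tests through $j_*$ cost at most $\sum_jm_j2^{1-j}\le C_\eta$ in expectation. The later tests are reached with probability at most $\varphi(v_i)/(1-\eta)$ and cost at most $C_\eta J^6$ in total. $\square$

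**Proof of Theorem 1.** Among the rows from $G_\ell$ retained through stage $\theta_\ell$, let $Z_\ell$ be the fraction that lie outside $G_{\ell+1}$. Put $\kappa_\ell=1-k_{\ell+1}/k_\ell$, and set $Z_\ell=\kappa_\ell$ if no row from $G_\ell$ is retained. The sets $G_\ell\setminus G_{\ell+1}$ are disjoint, so $N\ge q\sum_\ell Z_\ell$ on $\mathcal A$.

The variables $Z_1,\dots,Z_{\ell-1}$ are determined by $(H_\ell,G_1,\dots,G_\ell)$. If $Z_\ell$ is computed from $H_\ell$ and a fresh continuation, its conditional mean is $\kappa_\ell$. For $\lambda>0$ and $0\le z\le1$, we have $e^{-\lambda z}\le1-(1-e^{-\lambda})z$. Lemma A2(i) therefore gives
$$Ee^{-\lambda(Z_1+\dots+Z_\ell)}\le\{1-(1-e^{-\lambda})\kappa_\ell\}\,Ee^{-\lambda(Z_1+\dots+Z_{\ell-1})}+\Delta .$$
Iterating and applying Markov's inequality,
$$P(\mathcal A)\le e^{\lambda N/q}\Big\{\exp\Big(-(1-e^{-\lambda})\sum_{\ell=1}^L\kappa_\ell\Big)+L\Delta\Big\}. \tag{A5}$$

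Take $q=p-4$, $L=k$ and $k_\ell=k+1-\ell$. Then $\sum_\ell\kappa_\ell=\sum_{j\le k}1/j\ge\ln k$. Choose $\lambda=\ln(1/\alpha)$, apply Lemma A2(ii), and let $B\to\infty$. $\square$

**Proof of Theorem 2.** Take $q=\lfloor p/2\rfloor$, $B=B_0$, $k_\ell=\lfloor k/2^{\ell-1}\rfloor$ and
$$L=1+\Big\lfloor\min\Big\{\log_2k,\frac{\ln R}{680\ln B_0}\Big\}\Big\rfloor .$$
The variance ratio is at most $B_0^{680(L-1)}\le R$, and every $\kappa_\ell\ge1/2$.

Suppose that $N\le qL/10$. If $L\le10$, then $\mathcal A$ is empty. Otherwise, (A5) with $\lambda=1$ gives $P(\mathcal A)\le e^{-L/5}+k^2\Delta<0.2$. Both cases contradict $\mathsf S_R\ge3/4$ by Lemma A2(ii). Hence $N>qL/10$. $\square$

**Proof of Theorem 3.** Take $q=\lfloor p/2\rfloor$.

(i) Let $L=k$ and $k_\ell=k+1-\ell$, and write $G^{(j)}$ for the member of the chain of size $j$. Let $K_t$ be the least $j$ such that more than $q$ rows from $G^{(j)}$ are retained by the end of stage $t$, or $k+1$ if there is none. Thus $K_0=k+1$, and $K_t$ is nonincreasing. Let $N_t$ be the number of rows retained at stage $t$, and put
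$$A_t=1+N_t/q,\qquad V_t=\frac{K_{t-1}}{2A_tK_t}.$$

Consider the event $K_{t-1}=j+1$, where $1\le j\le k$, and let $\ell=k+1-j$. On this event $\theta_\ell\ge t$. The event itself and, on it, $A_t$ and $V_1,\dots,V_{t-1}$ are determined by $(H_\ell,G_1,\dots,G_\ell)$. At most $qA_t$ rows from $G^{(j)}$ are retained through stage $t$.

Under a fresh continuation, $G^{(i)}$ is a uniform $i$-subset of $G^{(j)}$ for $i\le j$. By Markov's inequality, the conditional probability of $K_t\le i$ is then at most $A_ti/j$. So for $u\ge1$, the conditional probability of $V_t\ge u$ is at most $(j+1)/(2ju)\le1/u$. The conditional mean of $\sqrt{V_t}$ is therefore at most $2$. On the remaining event $K_{t-1}=1$, we have $V_t\le1$.

Each product $V_1\cdots V_t$ is at most $k+1$. Applying Lemma A2(i) for each $j$,
$$E\sqrt{V_1\cdots V_t}\le2E\sqrt{V_1\cdots V_{t-1}}+k\sqrt{k+1}\,\Delta.$$
On $\mathcal A$, we have $K_T=1$ and $\prod_tA_t\le(1+N/(qT))^T$. Apply Markov's inequality and Lemma A2(ii), and let $B\to\infty$. This gives
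$$\tfrac34\le k^{-1/2}\big\{8(1+N/(qT))\big\}^{T/2},$$
so $1+N/(qT)\ge k^{1/T}/16$. If $k^{1/T}\ge32$, then $N\ge qTk^{1/T}/32$. Otherwise $T(k^{1/T}-1)\le9\ln k$, and Theorem 2 with $R=\infty$ applies.

(ii) Take $B=B_0$ and $m=\lfloor k^{1/T}\rfloor$. If $m=1$, Lemma A2(ii) with $L=1$ gives $N>q$, which suffices. Otherwise take $L=T+1$, $k_1=k$ and $k_\ell=m^{T+1-\ell}$ for $2\le\ell\le L$. The variance ratio is at most $B_0^{680T}$.

Since $1\le\theta_1\le\dots\le\theta_{T+1}\le T$, some $\ell\le T$ has $\theta_\ell=\theta_{\ell+1}$. On $\mathcal A$, this implies $1-Z_\ell>q/N$. For each fixed $\ell\le T$, Lemma A2(i) gives $E(1-Z_\ell)\le1/m+\Delta\le2/m$. Hence $P(\mathcal A)\le2TN/(qm)$, and Lemma A2(ii) gives $N\ge qm/(4T)$. $\square$

**Proof of Theorem 4.** For the analysis, halt the run when a fit is inaccurate, or when a group with $v_i\ge0.9v_g$ passes against the leader $g$. By Lemma A3, this has probability at most $2\eta$. Until then, the variances of successive leaders decrease.

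Fix a least noisy group. If it is not the first leader, then at its turn either $v_g<4\underline\sigma^2$ already, or it passes with probability at least $1-\eta$. Thus, except with probability $3\eta$, the run is not halted and the last leader has variance at most $4\underline\sigma^2$. By (A2) and Markov's inequality, (2) then fails with probability at most $\eta$.

Next we count the changes of leader. For $z\ge1$, put $\Phi(r)=\prod_{j=1}^r(1+(z-1)/j)$, the generating function of the number of records in a random permutation. It is nondecreasing in $r$ and satisfies $r\Phi(r)=z\sum_{j=1}^r\Phi(j-1)$.

Consider a state with an accurate fit of $g$ and with $r$ unexamined groups of variance below $0.9v_g$. We claim that the number $W$ of further changes before halting satisfies $Ez^W\le\Phi(r)$. This is clear for $r=0$.

For $r\ge1$, order these groups by increasing variance, and let $\varphi_1\ge\dots\ge\varphi_r$ be their passing probabilities, with average $\bar\varphi$. If the run halts before any of them is examined, then $z^W=1\le\Phi(r)$. Otherwise, the first to be examined is uniform among them. If the $j$th passes, at most $j-1$ such groups remain for the new leader. If it fails, $r-1$ remain. By induction, the conditional mean of $z^W$ is at most
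$$\Phi(r-1)+\frac1r\sum_{j=1}^r\varphi_j\{z\Phi(j-1)-\Phi(r-1)\}\le\Phi(r-1)+\bar\varphi\{\Phi(r)-\Phi(r-1)\}\le\Phi(r).$$
The first inequality is Chebyshev's sum inequality, since $\varphi_j$ is nonincreasing and the bracket is nondecreasing. This proves the claim.

For the whole run, therefore, $Ez^W\le e^{(z-1)(1+\ln k)}$. Letting $z\downarrow1$ gives $EW\le1+\ln k$. Taking $z=1+\eta$ and using $\ln(1+\eta)\ge\eta/(1+\eta)$ gives $W\le(1+\eta)\ln k+C_\eta$, except with probability $\eta$. The fits then cost at most
$$(W+1)(p+2\nu)\le(1+4\eta)p\ln k+C_\eta(p+k).$$
By Lemma A3(ii), the screens have expected cost at most $C_\eta\{k+J^6(EW+1)\}\le C_\eta k$. After enlarging the constant, their actual cost obeys this bound except with probability $\eta$. Adding the final sample and one row per group proves the theorem. $\square$

**Proof of Theorem 5.** Fix a small absolute constant $\eta$, and then a large absolute constant $p_0$. Theorem 4 suffices if $\ln R/\ln(2p)\ge\ln k$. It also suffices if $p\le p_0$ or $k>p^2$, since then $p\ln k\le Ck$. Assume that none of these holds. Put
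$$r=\lceil\sqrt p\rceil,\qquad\zeta=p^{-1/5},\qquad I=1+\lceil6\ln R/\ln p\rceil\le C\ln k.$$

We first give a selection routine for a set $A$ of at most $r$ groups, with least variance $v_A$. Start from any $g\in A$, and repeat the following $I$ times. Fit $g$, compute the mean squared residual of the fit on $r$ fresh contrasts from each group in $A$, and replace $g$ by the minimizer $g'$. The total cost is at most $CIp$.

By (A1) and Lemma A3, except with probability $C\eta$, all fits are accurate and all these mean squares are within a factor $1\pm\zeta/3$ of their means. Each repetition then gives $v_{g'}+\Lambda\le(1+\zeta)(v_A+\Lambda)$, so
$$v_{g'}\le(1+\zeta)v_A+8\zeta v_g/\eta\le(1+\zeta)v_A+p^{-1/6}v_g.$$
Initially $v_g\le Rv_A$. Hence the selected group has variance at most
$$\Big(\frac{1+\zeta}{1-p^{-1/6}}+p^{-I/6}R\Big)v_A\le1.1v_A.$$

Now start from $\mathcal C_0=\{1,\dots,k\}$ and perform five rounds, stopping early if no candidate remains. In round $t$, apply the routine to a uniformly random subset $A$ of $\mathcal C_{t-1}$ of size $\min\{r,|\mathcal C_{t-1}|\}$. Fit the selected group $g_t$, and let $\mathcal C_t$ consist of the members of $\mathcal C_{t-1}$ that pass the screen against it. Halt the analysis as in the previous proof, and also if the routine fails. This has probability at most $C\eta$.

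Without a halt, every member of $\mathcal C_t$ has variance below $0.9v_{g_t}<v_A$. The expected number of members of $\mathcal C_{t-1}$ with variance below $v_A$ is at most $|\mathcal C_{t-1}|/r$. So the probability that the run is not halted and a candidate survives five rounds is at most $k/r^5\le p^{-1/2}$. The screens have expected cost at most $C\{k+J^6(k/r+1)\}\le Ck$, because $k\le p^2$.

If no candidate survives, a fixed least noisy group has failed a screen in some round $t$. Except with probability $5\eta$, this implies $v_{g_t}<4\underline\sigma^2$, and later selected groups have smaller variances. Finish with step 3 of Algorithm 1 on the last selected group. With probability at least $3/4$, (2) holds and the total cost is at most $C(p/\varepsilon+k+Ip)$. $\square$

**Proof of Theorem 6.** By (A1), (A2) and a union bound, with probability at least $7/8$, all $i$ and $g$ satisfy
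$$\|b_g-\beta\|^2\le\varepsilon v_g/100,\qquad0.99\le\frac{Q_i(g)}{v_i+\|b_g-\beta\|^2}\le1.01 .$$
Condition on such data. If $i\in\mathcal C_t$ and $g$ is sampled at stage $t$, then
$$0.99v_i\le Q_i(g_t)\le Q_g(g)/2\le0.52v_g.$$
So every survivor has smaller variance than every group sampled at that stage. Hence $E(|\mathcal C_t|\mid\mathcal C_{t-1})\le|\mathcal C_{t-1}|/r$, and a candidate survives all stages with probability at most $k/r^{T'}\le1/8$.

If a least noisy group is removed at stage $t$, then $1.01(\underline\sigma^2+v_{g_t}/100)>0.99v_{g_t}/2$. Thus $v_{g_t}\le3\underline\sigma^2$. Later selected groups have smaller variances, so (2) holds.

The cost is at most $Ck\ln k+C\min\{k,T'r\}(p+\ln k)/\varepsilon$. Finally, $T'r\le9T'k^{1/T'}\le CT(k^{1/T}-1)$. For $T=T'$ this uses $k^{1/T}\ge e^{1/2}$, and for $T>T'$ it uses $T(k^{1/T}-1)\ge\ln k$. $\square$

**Proof of Theorem 7.** If $Rp/\varepsilon\le k$, least squares on $CRp/\varepsilon$ rows of any one group gives the upper bound. Otherwise use Theorem 5.

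For the lower bound, the coins of a blind scheme can be included in its seed, and the scheme can be stopped before it exceeds $N$ rows. Given the parameters, unread rows of a group are identically distributed and independent of the past. We may therefore read them in order, omit empty stages, and assume $n=T=N$.

Suppose first that all variances equal $v$ and $\beta\sim N(0,\tau^2I)$. The posterior is normal, with a precision matrix $\Omega$ satisfying $E\operatorname{tr}\Omega\le p/\tau^2+Np/v$. Multiply the maximum posterior density by the volume of a ball, and use $\det\Omega\le(\operatorname{tr}\Omega/p)^p$. A ball of squared radius $u$ then has posterior probability at most
$$\min\{1,(e\,u\operatorname{tr}\Omega/p^2)^{p/2}\}\le(e\,u\operatorname{tr}\Omega/p^2)^{1/2}.$$
By Jensen's inequality,
$$\limsup_{\tau\to\infty}P(\|\hat\beta-\beta\|^2\le u)\le\sqrt{e\,uN/(vp)}. \tag{A6}$$
Taking $u=\varepsilon v$ gives $N\ge cp/\varepsilon$.

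Next take $v=\min\{R,k\}$, and lower the variance of one uniformly random group to $1$. This run can be coupled with the preceding one until that group is read, which has probability at most $N/k$. By (A6) with $u=\varepsilon$,
$$3/4\le N/k+\sqrt{e\,\varepsilon N/(vp)}.$$
Hence $N\ge c\min\{k,Rp/\varepsilon\}$.

If $p<8$ or $k>p^2$, the third term of the theorem is at most $C\min\{k,Rp\}$, so it is already covered. Otherwise, either $N\ge p\ln k$, or $B_0\le p^C$ and Theorem 2 gives the third term. $\square$
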